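# When Do Subsets of a Pool Beat Random Coding? Characterizing Optimal Data Selection via Finite Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the overlapping subsets of an i.i.d. pool can form a better code than independently drawn training sets. Suppose that a fraction $\rho$ of a large pool is selected, and that on average $\lambda$ of the candidate subsets lead the learning algorithm to the target distortion. Independent training sets would all fail with probability $e^{-\lambda}$. An inequality of de Caen shows that subsets of a pool all fail with asymptotic probability at least $\prod_{j\ge0}(1-\lambda\rho(1-\rho)^j)_+$, which is smaller. We determine exactly when this bound is attained. For $0<\lambda\le1/\rho$, this happens if and only if $q=1/(1-\rho)$ is a prime power and $(q-1)\lambda$ is an integer power of $q$. The successful subsets then form a finite projective geometry. In contrast, for $\rho<1/2$ and under a moment assumption, no learning algorithm improves on $e^{-\lambda}$, and the threshold $1/2$ is sharp. As an application, the choice of a subset of $m$ random instances reliably conveys $m-1$ bits and no more.

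## 1. Introduction

Pool-based active learning (AL) chooses a training dataset from a finite pool. Sugiyama and Uchida (2026) interpret this process as noisy lossy compression, in which the selected subset is a codeword and a fixed learning algorithm is the decoder. They derive lower bounds on the excess distortion probability by counting the possible training datasets.

However, counting ignores a basic feature of this code. Its codewords are subsets of one pool, so they overlap heavily and are strongly dependent. In lossy compression, the standard benchmark is a codebook of independent codewords (Kostina and Verdú, 2012). One expects overlap to be harmful, since similar training datasets tend to fail together. This raises a question that counting cannot settle: **can the dependence among the subsets of a pool make them better than independent codewords, and by how much?**

Our first contribution is to show that it can, and to identify every case in which the improvement reaches the general limit implied by de Caen (1983). The answer is arithmetic. The limit is attained when the selected fraction of the pool is $1/2$, $2/3$, $3/4$, $4/5$ or $6/7$, but not when it is $5/6$. The proof shows that equality forces the successful subsets to be the circuits of a matroid whose dual is a projective space.

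Our second contribution concerns the usual regime of AL, in which less than half of the pool is selected. There, under a moment assumption, random coding is optimal among all learning algorithms. This determines the best possible tradeoff between pool size, label budget and excess distortion probability up to $o(1)$ nats.

Our lower bounds cover both fixed and variable label budgets, and they hold even if the selection strategy knows every label and the target. The constructions that beat random coding let the budget vary by $o(m)$ in a pool of size $m$.

## 2. Preliminary

### 2.1 Pool-based AL as Noisy Lossy Compression

We use the model of Sugiyama and Uchida (2026) with one sampling opportunity. A sub-distribution $W$ is drawn. Given $W$, the pool $Z_1,\dots,Z_m$ consists of i.i.d. labeled instances. A selection strategy chooses an index set $I$. The learning algorithm $\mathcal A$ maps the unordered dataset $Z_I$ and an independent random seed to a hypothesis $H$. For a distortion measure $\mathsf d$ and a level $d$, the excess distortion probability is
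$$\epsilon=\mathbb P[\mathsf d(W;H)>d].$$
We require $|I|$ to lie in a set $\mathcal N\subseteq\{1,\dots,m\}$ of admissible budgets. The case $\mathcal N=\{n\}$ is their $(n,m,d,\epsilon,\mathcal A)$ selection.

### 2.2 Random Coding

If $M$ independent codewords each meet the distortion level with probability $p$, then all of them fail with probability $(1-p)^M$. This tends to $e^{-\lambda}$ when $M\to\infty$ and $Mp\to\lambda$. For arbitrarily dependent codewords, the union bound gives only $1-\lambda$.

### 2.3 Tools

We use de Finetti's theorem, elementary matroid duality (Oxley, 2011), and the following two results.

**Veblen–Young and Wedderburn Theorems.** Consider a finite system of points and lines. Suppose that two points lie on a unique line, every line has $q+1\ge3$ points, and any line meeting two sides of a triangle in distinct points meets the third side. If two disjoint lines exist, then $q$ is a prime power (Veblen and Young, 1910, together with the commutativity of finite division rings).

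**Local Lemma** (Alon and Spencer, 2016, Lemma 5.1.1). Suppose that each of $N$ events is independent of the family of its non-neighbors in a graph of maximum degree at most $\Delta$. If each event has probability at most $x(1-x)^\Delta$ for some $x\in(0,1)$, then none occurs with probability at least $(1-x)^N$.

## 3. Proposed Framework

### 3.1 Idea of the Framework

For a fixed size $n$ with $n/m\to\rho$, one additional instance multiplies the number of candidate subsets by about $1/(1-\rho)$. The transition from failure to success can therefore take place over boundedly many instances. We keep track of these instances and let the rest of the pool become infinite. The successful subsets then converge to a random family of subsets of $\mathbb Z$ whose law is invariant under finite permutations. All our lower bounds are statements about this family, which is constructed in Appendix A.

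### 3.2 Additional Notation

Call $I$ *good* if $\mathcal A$ attains distortion at most $d$ on $Z_I$, where one seed is shared by all $I$. Let $G_m$ be the number of good sets of admissible size. Every selection strategy, adaptive or not, satisfies
$$\epsilon\ge\mathbb P[G_m=0].\tag{1}$$
Let $p_n$ be the probability that $\mathcal A$ meets the distortion level on $n$ i.i.d. samples. Then
$$\lambda_m:=\mathbb E G_m=\sum_{n\in\mathcal N}\binom mn p_n .$$
Thus $\lambda_m$ depends only on the passive learning curve of $\mathcal A$. For $\rho\in(0,1)$, we write $\beta=1-\rho$ and $q=1/\beta$.

## 4. Theoretical Analysis

### 4.1 Definition of Key Concepts

**Definition 4.1.** A *$\rho$-sequence* is a sequence of learning problems, algorithms and selection strategies with pool sizes $m\to\infty$ that satisfies

> **Assumption (I):** $\max_{n\in\mathcal N_m}|n/m-\rho|\to0$.

For $\lambda>0$, let $\epsilon^*(\rho,\lambda)$ be the infimum of $\liminf\epsilon_m$ over all $\rho$-sequences with $\limsup\lambda_m\le\lambda$. Let $\lambda^*(\rho)=\inf\{\lambda:\epsilon^*(\rho,\lambda)=0\}$, with $\inf\emptyset=\infty$.

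Hence $\epsilon^*$ is the strongest lower bound that holds for every learning algorithm, given $\rho$ and $\lambda$. Both infima are attained when finite, as one sees by taking a sufficiently late term from each of a list of nearly optimal sequences.

**Pool Bound.** We define
$$\Phi_\rho(\lambda):=\prod_{j=0}^\infty\bigl(1-\lambda\rho\beta^j\bigr)_+ .$$
Since $\sum_j\rho\beta^j=1$, we have $1-\lambda\le\Phi_\rho(\lambda)<e^{-\lambda}$. Moreover, $\Phi_\rho(\lambda)=0$ exactly when $\lambda\ge1/\rho$.

### 4.2 Lower Bound of Excess Distortion Probability

As a preparation, we record the range in which $\epsilon^*$ lies. The lower bound is a limiting form of de Caen's inequality, and we claim no novelty for it. See Appendix B.1 for the proof.

**Theorem 4.2.** *For all $\rho\in(0,1)$ and $\lambda>0$,*
$$\Phi_\rho(\lambda)\le\epsilon^*(\rho,\lambda)\le e^{-\lambda}.$$

Our main theorem characterizes equality in the lower bound. See Appendix B.2 for the proof.

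**Theorem 4.3.** *Let $\rho\in(0,1)$ and $0<\lambda\le1/\rho$. Then $\epsilon^*(\rho,\lambda)=\Phi_\rho(\lambda)$ if and only if $q=1/(1-\rho)$ is a prime power and*
$$\lambda=\frac{q^a}{q-1}\quad\text{for some integer }a\le1 .$$
*In that case, $\epsilon^*(\rho,\lambda)=\prod_{l\ge1}(1-q^{a-l})$.*

For $\rho=1/2$, the theorem gives the following exact values.

| $\lambda$ | Union bound | Optimal selection | Random coding |
|---|---|---|---|
| $1/2$ | $0.5$ | $0.5776$ | $0.6065$ |
| $1$ | $0$ | $0.2888$ | $0.3679$ |
| $2$ | $0$ | $0$ | $0.1353$ |

**Interpretation.** The attaining algorithm maps instances to vectors over $\mathbb F_q$ and succeeds on minimal linearly dependent sets. It is an extremal example for a bound that must hold for all algorithms. The main content of the theorem is the converse: although $\mathcal A$ is arbitrary, equality forces this same geometry in the limit.

### 4.3 Optimality of Random Coding

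The smallest value of $\rho$ in Theorem 4.3 is $1/2$. The next theorem explains what happens below it. We assume the following, which excludes heavy tails in the number of good sets.

> **Assumption (II):** Every distributional limit of $G_m$ has finite moments of all orders.

It suffices that $\sup_m\mathbb E G_m^s<\infty$ for every $s$. See Appendix B.3 for the proof.

**Theorem 4.4.** *Let $\rho<1/2$. Every $\rho$-sequence that satisfies Assumption (II) and $\limsup\lambda_m\le\lambda$ has*
$$\liminf\epsilon_m\ge e^{-\lambda}.$$
*Equality is attained with a fixed budget $n$. The inequality fails for $\rho=1/2$, even under Assumption (II).*

**Interpretation.** Fix $\epsilon\in(0,1)$. Under these assumptions, an $(n,m,d,\epsilon,\mathcal A)$ selection must satisfy
$$\log\binom mn\ \ge\ \log\frac1{p_n}+\log\log\frac1\epsilon-o(1),$$
and no term can be improved. Counting gives only $\log(1-\epsilon)$ in place of $\log\log(1/\epsilon)$. At prime powers, Theorem 4.3 shows that the cost of reliability instead stays bounded as $\epsilon\to0$.

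### 4.4 Capacity of Selection and Reliable Selection

We first isolate the information carried by the choice of instances. Let $W$ be uniform on $M$ values, and let the instances be i.i.d., nonatomic and independent of $W$. The selection strategy learns $W$ from the labels and may choose any nonempty subset. The learning algorithm must output $W$ using only the selected instances, without their labels or positions. Let $\epsilon(m,M)$ be the smallest possible error probability. The proofs of both corollaries below are in Appendix B.4.

**Corollary 4.5.** *For each integer $a\le1$,*
$$\lim_{m\to\infty}\epsilon(m,2^{m-a})=\prod_{l\ge1}(1-2^{a-l}).$$
*Moreover, $\epsilon(m,M_m)\to0$ if and only if $\limsup M_m/2^{m-1}\le1$.*

Next, we consider vanishing excess distortion probability for general $\rho$. Let $\tau(m,n)$ be the limit, as $L\to\infty$, of the least density of a family of $n$-subsets of $\{1,\dots,L\}$ such that every $m$-subset contains a member. De Caen's bound on this Turán density is $\binom{m-1}{n-1}\tau(m,n)\ge1$.

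**Corollary 4.6.** *We have $\lambda^*(\rho)=1/\rho$ if $q$ is a prime power, and $\lambda^*(\rho)>1/\rho$ otherwise. If $q=q_1\cdots q_t$ with prime powers $q_i$, then $\lambda^*(\rho)\le\prod_i q_i/(q_i-1)$. If $m\to\infty$ and $n/m\to\rho$, then*
$$\liminf\binom{m-1}{n-1}\tau(m,n)\ge\rho\,\lambda^*(\rho).$$

For example, $6/5<\lambda^*(5/6)\le3$. The last statement improves de Caen's bound by a constant factor at every fixed ratio $m/n$ other than $q/(q-1)$ with $q$ a prime power. Neither corollary uses Assumption (II).

## 5. Related Work

Optimal selection for a fixed learning algorithm has been studied for particular estimators and classes of empirical risk minimizers (Ma et al., 2018; Kolossov et al., 2023; Hanneke et al., 2025; Barak-Pelleg and Berend, 2026). Sugiyama and Uchida (2026) treat arbitrary algorithms using the analysis of Kostina and Verdú (2016), but give no matching constructions. Our results instead identify when bounds valid for all algorithms are exact.

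The closest mathematical precedent is de Caen (1983), whose Cauchy–Schwarz argument proves the lower bound of Theorem 4.2. Pikhurko (2025) constructs Turán systems within a constant factor of that bound when $m-n$ is fixed. The preprint arXiv:2612.38780 improves its leading constant when $n$ is fixed and $m\to\infty$. We take $n$ proportional to $m$ and characterize equality at every failure probability. If vertices are sampled independently, an exponential lower bound follows from the inequality of Harris (1960). That argument does not apply to a fixed pool size, as Theorem 4.3 shows.

Several ingredients have earlier uses. Linear dependence over finite fields appears in the Turán constructions of Ellis, Ivan and Leader (2024) and in wet paper codes (Fridrich et al., 2005). Exchangeable limits follow the approach described by Diaconis and Janson (2008). The contrast between Theorems 4.3 and 4.4 parallels the classification of homogeneous geometries into trivial and linear ones (Cherlin, Harrington and Lachlan, 1985), although we do not use that classification.

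## 6. Conclusion and Future Work

We showed that the subsets of a pool can outperform independent codewords. The general lower bound is reached exactly at the parameters of finite projective geometries. When less than half of the pool is selected, random coding is optimal under a moment assumption.

**Future Work:** We have not resolved three questions: (i) whether Assumption (II) can be removed; (ii) the value of $\epsilon^*(\rho,\lambda)$ outside the cases treated here; and (iii) whether a strictly fixed budget can attain the bound in Theorem 4.3.

## Impact Statement

This work is theoretical. Corollary 4.5 also limits the information that a data curator can pass to a model through selection alone.

## Appendix A. The Limiting Family of Good Sets

Fix a $\rho$-sequence with $\limsup\lambda_m\le\lambda$. Pass to a subsequence along which $\epsilon_m$ converges to its lower limit. All intervals below are intervals of integers. A *finite permutation* is a permutation of $\mathbb Z$ that moves finitely many points.

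### A.1 Construction

Extend the pool to an infinite sequence that is i.i.d. given $W$, and give $Z_{m+i}$ the index $i$. The original pool is then $(-m,0]$. For finite sets $I\subseteq J\subseteq(-\infty,k]$, count the good sets $T\subseteq(-m,k]$ of admissible size with $T\cap J=I$. By Assumption (I), the expected count is
$$\sum_{n\in\mathcal N_m}\binom{m+k-|J|}{n-|I|}p_n=(1+o(1))\,\lambda_m\,\beta^{-k}\rho^{|I|}\beta^{|J|-|I|}.\tag{2}$$

These countably many counts are tight, so they converge jointly in law along a further subsequence. For each $k$, the limit is finitely additive and integer-valued on the cylinders of the compact space $\{0,1\}^{(-\infty,k]}$. It therefore extends to a finite sum of point masses. These measures are consistent in $k$.

Let $\mathcal F$ be the set of all their atoms, viewed as subsets of $\mathbb Z$ and called *members*. Write
$$\mathcal F[V]=\{T\in\mathcal F:T\subseteq V\},\qquad\mathcal F_k=\mathcal F[(-\infty,k]].$$
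The following properties hold.

- **(F1)** The law of $\mathcal F$ is invariant under finite permutations.
- **(F2)** $\mathbb E|\mathcal F_k|\le\lambda\beta^{-k}$ and $\mathbb E|\mathcal F_k\setminus\mathcal F_{k-1}|\le\lambda\rho\beta^{-k}$.
- **(F3)** Almost surely, every member has density $\rho$, where the density of a set $S$ is $\mu(S)=\lim_N|S\cap(-N,0]|/N$.
- **(F4)** $\lim\epsilon_m\ge\mathbb P[\mathcal F_0=\emptyset]$. Under Assumption (II), $|\mathcal F_0|$ has all moments finite.

Property (F1) is inherited from the pools. By (2) and Fatou's lemma, the mean measure of $\mathcal F_k$ is at most $\lambda\beta^{-k}$ times the Bernoulli$(\rho)$ product measure. This gives (F2) and (F3). The total mass at $k=0$ is a distributional limit of $G_m$, which together with (1) gives (F4).

### A.2 Sampling and Transport

List the members of $\mathcal F_K$ in a uniformly random order. The *column* of a point $i\le K$ records which members contain $i$. By (F1), the columns are exchangeable. By de Finetti's theorem, they are i.i.d. given their empirical law $\mu_K$. This has two consequences.

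- **(S1)** Almost surely, every Boolean combination of finitely many members has a density, and this density is positive if the combination is nonempty. Indeed, choose $K$ beyond these members and beyond one point of the combination. A column that occurs has positive $\mu_K$-probability.
- **(S2)** Given $\mu_K$, the family $\mathcal F_{K-j}$ consists of the members of $\mathcal F_K$ that avoid $j$ independent random points, whose columns have law $\mu_K$.

A *window of level $k$* is the image of $(-\infty,k]$ under a finite permutation. There are countably many windows. By (F1), the members inside a window of level $k$ have the law of $\mathcal F_k$, up to relabeling.

**Lemma A.1.** *Almost surely, for every finite union $V$ of members and every $k_0$, there is a window $V'$ of level at most $k_0$ with $\mathcal F[V']=\mathcal F[V]$.*

*Proof.* Choose $K$ with $V\subseteq(-\infty,K]$. By (S1), the set $(-\infty,K]\setminus V$ is infinite. Choose a finite subset $D$ of it, with $|D|\ge K-k_0$, that meets every member of $\mathcal F_K$ not contained in $V$. Take $V'=(-\infty,K]\setminus D$. ∎

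## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4.2

**Lower Bound.** We may assume $\lambda\le1/\rho$. Put
$$u_k=\mathbb P[\mathcal F_k=\emptyset],\qquad h_k=1-u_k/u_{k-1}.$$
Let $e_k$ be the density of the intersection of all members of $\mathcal F_k$, with $e_k=0$ if there are none. By (F3), $e_k\le\rho$. By (S2), $u_{k-1}=u_k+\mathbb Ee_k$.

For $y>k$, let $\xi_{k,y}$ indicate that $(-\infty,k]\cup\{y\}$ contains a member. These indicators are exchangeable in $y$. Let $N_k$ be their limiting frequency. For $k'\ge k$, those with $y>k'$ remain exchangeable given $\mathcal F_{k'}=\emptyset$. Hence
$$\mathbb P[\mathcal F_{k'}=\emptyset,\ \xi_{k,k'+1}=\dots=\xi_{k,k'+s}=1]=\mathbb E[N_k^s;\mathcal F_{k'}=\emptyset],\tag{3}$$
and the same holds with zeros and $1-N_k$. In particular, $\mathbb E[N_k\mid\mathcal F_k=\emptyset]=h_{k+1}$.

The event $\xi_{k,k+1}=\xi_{k,k+2}=0$ says that every member of $\mathcal F_{k+2}$ contains both $k+1$ and $k+2$. Whenever $u_{k+1}>0$, Cauchy–Schwarz and (S2) therefore give
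$$\frac{u_{k+1}^2}{u_k}\le\mathbb E[(1-N_k)^2;\mathcal F_k=\emptyset]=u_{k+2}+\mathbb Ee_{k+2}^2\le u_{k+2}+\rho(u_{k+1}-u_{k+2}).\tag{4}$$
Dividing by $u_{k+1}$ yields $\beta h_{k+2}\le h_{k+1}$. Thus $\beta^kh_k$ is non-increasing in $k$.

By (F2), $u_k\to1$ as $k\to-\infty$, and $\beta^kh_k\le\lambda\rho/u_{k-1}$. Consequently,
$$h_k\le\lambda\rho\beta^{-k}.\tag{5}$$
It follows inductively that $u_k>0$ for $k\le-1$, and that
$$u_0=\prod_{k\le0}(1-h_k)\ge\Phi_\rho(\lambda).$$
Property (F4) completes the proof of the lower bound.

**Upper Bound.** Let $W$ be constant. Any symmetric rule can then be made the rule for goodness, by letting $\mathcal A$ output one of two hypotheses. The strategy selects a good set whenever one exists.

Take $n=\lfloor\rho m\rfloor$ and instances uniform on $\{1,\dots,L\}$. Declare each $n$-subset of $\{1,\dots,L\}$ good independently with probability $p=\lambda/\binom mn$. Let $L\to\infty$ with $m$ fixed. Two independent pools consist of $2m$ distinct points with probability tending to one. By Chebyshev's inequality, the law of $G_m$ given the table of good sets therefore converges in probability to $\mathrm{Bin}(\binom mn,p)$.

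Since $G_m$ has finite range, we may fix tables for which $\mathbb EG_m\to\lambda$ and $G_m$ converges in law to $\mathrm{Poisson}(\lambda)$. Then $\epsilon_m\to e^{-\lambda}$, and Assumption (II) holds. ∎

### B.2 Proof of Theorem 4.3

**Sufficiency.** Let $W$ be constant, and let the instances be uniform in $\mathbb F_q^{m-a}$. Take $\mathcal N_m=\{n:|n-\rho m|\le m^{2/3}\}$. Declare a set good if it is minimally linearly dependent.

Each such set is the support of a one-dimensional subspace of the kernel of the matrix whose columns are the instances. Hence
$$\lambda_m\le\frac{q^m-1}{q-1}\,q^{a-m}\le\frac{q^a}{q-1}.$$
The support size of a uniform vector of $\mathbb F_q^m$ has law $\mathrm{Bin}(m,\rho)$. The expected number of nonzero kernel vectors with inadmissible support size is therefore $o(1)$. So, up to probability $o(1)$, selection fails only if the $m$ instances are linearly independent. This has probability
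$$\prod_{i=0}^{m-1}(1-q^{i-m+a})\longrightarrow\prod_{l\ge1}(1-q^{a-l})=\Phi_\rho\!\left(\frac{q^a}{q-1}\right).$$

There are at most $4q^{s(m-s)}$ subspaces of $\mathbb F_q^m$ of dimension $s$. The kernel thus has dimension at least $s$ with probability at most $4q^{s(a-s)}$. It follows that this construction also satisfies Assumption (II).

**Necessity.** Suppose that $\epsilon^*(\rho,\lambda)=\Phi_\rho(\lambda)$. Take the limiting family of a sequence attaining the infimum. Then $u_0=\Phi_\rho(\lambda)$.

We claim that $h_0=\lambda\rho$. If $\lambda\rho<1$, this follows from (5), because the product is positive. If $\lambda\rho=1$, it follows from $u_0=0<u_{-1}$.

By monotonicity of $\beta^kh_k$, we obtain $h_k=\lambda\rho\beta^{-k}$ for every $k\le0$. Both inequalities in (4) are then equalities for $k\le-2$. Thus, almost surely,
$$e_k\in\{0,\rho\}\quad(k\le0),\qquad N_k=h_{k+1}\ \text{ on }\{\mathcal F_k=\emptyset\}\quad(k\le-2).\tag{6}$$

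*Step 1: The members are the circuits of a matroid.* By (F3) and (S1), no member properly contains another.

Let $T\ne T'$ be members and let $z\in T\cap T'$. Suppose that $z$ belongs to every member of $\mathcal F[T\cup T']$. Their intersection then has positive density. By Lemma A.1 and (6), this density is $\rho$. By (S1), the intersection equals both $T$ and $T'$, a contradiction. Hence some member is contained in $(T\cup T')\setminus\{z\}$. This is the circuit elimination axiom.

For each $K$, the members of $\mathcal F_K$ are therefore the circuits of a matroid on the nonempty cells of their Venn diagram. Let $\mathsf M_K$ be its dual, and let $r_K$ be the rank of $\mathsf M_K$. We identify points with their cells. Matroid duality gives the following dictionary.

- The hyperplanes of $\mathsf M_K$ are the complements of the members.
- Its flats are the complements $V^c$ of unions $V$ of members.
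- A set of points spans $\mathsf M_K$ if and only if it meets every member.
- The corank of $V^c$ is the least number of points needed to meet every member of $\mathcal F[V]$.

*Step 2: Every flat of corank $s$ has density $\beta^s$.* The case $s=0$ is trivial. For $s\ge1$, by Lemma A.1 it suffices to prove the following for $k\le-2$. On the event $r_{k+s}=s$, the set of loops of $\mathsf M_{k+s}$ has density $\ell=\beta^s$.

Let $B$ be the event that $k+1,\dots,k+s$ form a basis of $\mathsf M_{k+s}$. A basis is a minimal spanning set, so
$$B=\{\mathcal F_k=\emptyset,\ \xi_{k,k+1}=\dots=\xi_{k,k+s}=1\}.$$
By (3) and (6), $\mathbb P[B]=u_kh_{k+1}^s>0$.

Let $L_j$ be the event that $k-j+1,\dots,k$ are loops of $\mathsf M_{k+s}$. We claim that
$$B\cap L_j=\{\mathcal F_k=\emptyset,\ \xi_{k-j,k+1}=\dots=\xi_{k-j,k+s}=1\}.$$
The left side is clearly contained in the right. Conversely, the right side implies $B$ and provides $s$ members that avoid the $j$ points. Their complements are the $s$ hyperplanes spanned by the basis with one element removed. The intersection of these hyperplanes is the set of loops, which proves the claim.

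Using (S2) for the first equality, and (3) and (6) for the third, we get
$$\mathbb E[\ell^j;B]=\mathbb P[B\cap L_j]=\mathbb E[N_{k-j}^s;\mathcal F_k=\emptyset]=u_kh_{k-j+1}^s=\beta^{js}\,\mathbb P[B].$$
The cases $j=1,2$ show that $\ell=\beta^s$ almost surely on $B$. Since $\mathbb P[B\mid\mu_{k+s}]>0$ whenever $r_{k+s}=s$, the assertion follows. We have also shown that every rank $s\ge1$ occurs with positive probability.

*Step 3: $q$ is a prime power.* Write $r=r_K$. Apart from loops, a flat of rank $i$ is partitioned by the rank-one flats that it contains. By Step 2, their number is
$$\frac{\beta^{r-i}-\beta^r}{\beta^{r-1}-\beta^r}=\frac{q^i-1}{q-1}.\tag{7}$$
Call the flats of ranks one, two and three points, lines and planes. Every line has $q+1$ points, so $q\ge2$ is an integer.

Every plane has $q^2+q+1$ points, so each point of a plane lies on $q+1$ of its lines. A point outside a given line of the plane is joined to that line by $q+1$ distinct lines, and these are all the lines of the plane through the point. Hence any two coplanar lines meet.

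A line that meets two sides of a triangle in distinct points lies in its plane, and so meets the third side. When $r=4$, two disjoint lines exist. The theorems in Section 2.3 now show that $q$ is a prime power.

*Step 4: $\lambda$ has the stated form.* By (7), counting ordered independent tuples gives the same number of hyperplanes as in a projective space. Thus
$$|\mathcal F_K|=\frac{q^{r_K}-1}{q-1}.$$
By Step 2, a random point leaves a flat of corank $s$ with probability $1-q^{-s}$, exactly as a uniform vector in $\mathbb F_q^{r_K}$ does. Since $\mathcal F_0=\emptyset$ if and only if the points $1,\dots,K$ span $\mathsf M_K$, (S2) gives
$$u_0=\mathbb E\prod_{l=1}^{r_K}\bigl(1-q^{r_K-K-l}\bigr)\qquad(K\ge0).\tag{8}$$

Adding $K+1$ to a set that meets every member of $\mathcal F_K$ gives a set that meets every member of $\mathcal F_{K+1}$. Hence $r_{K+1}\le r_K+1$. So $r_K-K$ decreases to a limit $A\in\mathbb Z\cup\{-\infty\}$.

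Put $\Lambda=q^A/(q-1)$. Then $\beta^K|\mathcal F_K|\to\Lambda$, and Fatou's lemma gives $\mathbb E\Lambda\le\lambda$. Bounded convergence in (8) gives $u_0=\mathbb E\Phi_\rho(\Lambda)$.

If $\lambda=1/\rho=q/(q-1)$, there is nothing more to prove. Suppose that $\lambda<1/\rho$. The function $\Phi_\rho$ is convex on $[0,\infty)$, and it is strictly convex and strictly decreasing on $[0,1/\rho]$. Therefore
$$\Phi_\rho(\Lambda)\ge\Phi_\rho(\lambda)+\Phi_\rho'(\lambda)(\Lambda-\lambda),$$
with equality only if $\Lambda=\lambda$. Take expectations and use $\mathbb E\Lambda\le\lambda$ and $u_0=\Phi_\rho(\lambda)$. This forces $\Lambda=\lambda$ almost surely. Hence $\lambda=q^a/(q-1)$ for an integer $a\le0$. ∎

### B.3 Proof of Theorem 4.4

The upper bound in Appendix B.1 gives attainment, and the construction in Appendix B.2 gives failure at $\rho=1/2$. It remains to prove $u_0\ge e^{-\lambda}$.

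For a finite tuple $C$ of members, let $E_C$ be the complement of their union. Its density is positive by (S1). We write $\mu(S\mid S')=\mu(S\cap S')/\mu(S')$. The first lemma is the only place where Assumption (II) is used.

**Lemma B.1.** *Almost surely, for every finite tuple $C$ of members, every nonempty cell $\sigma$ of its Venn diagram, and every member $T$,*
$$\mu(T^c\mid\sigma)\le\mu(T^c\mid E_C).$$

*Proof.* Suppose not. By Lemma A.1, a violation occurs inside $\mathcal F_0$ with positive probability. Hence there are a length $t$, a cell pattern, and constants $c,\gamma>0$ and $0<b_0<b_1$ with the following property. With probability at least $c$, the family $\mathcal F_0$ contains a $t$-tuple $C$ and a member $T$ such that
$$\mu(\sigma)\ge\gamma,\qquad\mu(T^c\mid E_C)\le b_0,\qquad\mu(T^c\mid\sigma)\ge b_1.\tag{9}$$

For a $t$-tuple $C$ in $\mathcal F_K$, let $g(C)$ be the number of $T\in\mathcal F_K$ satisfying (9). By (S2) and the union bound,
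$$c\le\mathbb E\sum_C\mu(E_C)^K\min\{1,\,g(C)b_0^K\}.$$
Put $S_K=\sum_C\mu(E_C)^K=\mathbb E[|\mathcal F_0|^t\mid\mu_K]$ and $\delta=c/(2\mathbb E|\mathcal F_0|^t)$. Let $D_K$ be the event that $g(C)\ge\delta b_0^{-K}$ for some $C$. Then
$$c\le\delta\,\mathbb ES_K+\mathbb E[S_K;D_K]=c/2+\mathbb E[S_K;D_K].$$
Since $\mathbb ES_K^2\le\mathbb E|\mathcal F_0|^{2t}$, Cauchy–Schwarz gives
$$\mathbb P[D_K]\ge c':=\frac{c^2}{4\,\mathbb E|\mathcal F_0|^{2t}}\quad\text{for every }K\ge1.$$

On $D_K$, choose such a tuple $C$ as a function of $\mu_K$. With conditional probability at least $\gamma^K$, the points $1,\dots,K$ all fall in its cell $\sigma$. Given this event, each of the $g(C)$ members belongs to $\mathcal F_0$ with probability at least $b_1^K$. Jensen's inequality now gives, for every $s\ge1$,
$$\mathbb E|\mathcal F_0|^s\ge c'\gamma^K\delta^s(b_1/b_0)^{sK}.$$
Choose $s$ with $\gamma(b_1/b_0)^s>1$ and let $K\to\infty$. This contradicts (F4). ∎

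Averaging the lemma over all cells gives
$$\mu(T^c\mid E_C)\ge\beta.\tag{10}$$
Call two distinct members *adjacent* if $\mu(T^c\cap T'^c)>\beta^2$. By (10), distinct non-adjacent members satisfy $\mu(T^c\cap T'^c)=\beta^2$. The next lemma is the only place where $\rho<1/2$ is used.

**Lemma B.2.** *Let $T$ be distinct from, and not adjacent to, each member of $C=(T_1,\dots,T_t)$. Then $\mu(T^c\mid\sigma)=\beta$ for every nonempty cell $\sigma$ of $C$.*

*Proof.* By Lemma B.1, it suffices to show that $b:=\mu(T^c\mid E_C)$ equals $\beta$. Indeed, the conditional densities are then all at most $\beta$ and have average $\beta$.

We use induction on $t$. The cases $t\le1$ are immediate. For $t\ge2$, let $E_0$ be the complement of $T_3\cup\dots\cup T_t$, and put $E_i=E_0\setminus T_i$ for $i=1,2$. Define the signed set function
$$\nu(S)=b\,\mu(S)-\mu(S\cap T^c).$$
By the definition of $b$, we have $\nu(E_1\cap E_2)=0$. By Lemma B.1, we have $\nu(E_0\cap T_1\cap T_2)\ge0$. Inclusion–exclusion therefore gives
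$$\nu(E_0)\ge\nu(E_1)+\nu(E_2).$$

By induction, $\nu(E_i)=(b-\beta)\mu(E_i)$ for $i=0,1,2$. By (10), $b\ge\beta$ and $\mu(E_i)\ge\beta\mu(E_0)$ for $i=1,2$. Hence $b-\beta\ge2\beta(b-\beta)$. Since $2\beta>1$, this forces $b=\beta$. ∎

We now finish the proof. Given $\mu_K$, each event $\{T\in\mathcal F_0\}$ with $T\in\mathcal F_K$ has probability $p=\beta^K$. By Lemma B.2 and (S2), this event is independent of the family of events attached to the non-neighbors of $T$.

Let $P_K$ be the number of ordered adjacent pairs in $\mathcal F_K$. A pair belongs to $\mathcal F_0$ with conditional probability $\mu(T^c\cap T'^c)^K$. Thus
$$\mathbb E[p^2P_K]=\mathbb E\sum_{\substack{T,T'\in\mathcal F_0\\ \text{adjacent}}}\left(\frac{\beta^2}{\mu(T^c\cap T'^c)}\right)^{K}\longrightarrow0$$
by dominated convergence.

Fix $\delta\in(0,1/5]$. At most $pP_K/\delta$ members have degree greater than $\delta/p$. The conditional probability that any of them belongs to $\mathcal F_0$ is at most $p^2P_K/\delta$.

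Apply the Local Lemma to the remaining members, with $x=(1+2\delta)p$ and $K$ large. Its hypothesis holds because
$$x(1-x)^{\lfloor\delta/p\rfloor}\ge p(1+2\delta)(1-\delta-2\delta^2)\ge p.$$
Taking expectations, and using Jensen's inequality with $\mathbb E|\mathcal F_K|\le\lambda/p$, we obtain
$$u_0\ge\mathbb E(1-x)^{|\mathcal F_K|}-\frac{\mathbb E[p^2P_K]}{\delta}\ge(1-x)^{\lambda/p}-o(1).$$
Letting $K\to\infty$ and then $\delta\to0$ gives $u_0\ge e^{-\lambda}$. ∎

### B.4 Proofs of Corollaries 4.5 and 4.6

*Proof of Corollary 4.5.* Since the instances are independent of $W$, we have $p_n\le1/M$ for every $n$. Suppose that $2^m/M$ is bounded. The expected number of good sets with $|n-m/2|>m^{2/3}$ is then $o(1)$. Discarding these sizes and applying Theorem 4.2 gives
$$\liminf\epsilon(m,M)\ge\Phi_{1/2}(\lambda)\quad\text{whenever }\limsup2^m/M\le\lambda.$$
This proves the lower bound. Applied along a subsequence, it also proves the "only if" statement.

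For the upper bound, let $M=2^{m-a}$ and identify the values of $W$ with $\mathbb F_M$. Since the instances are nonatomic, there are measurable maps $f,g$ for which $(f(X),g(X))$ is uniform on $\mathbb F_M^2$. Let the learning algorithm output
$$\frac{\sum_{i\in I}f(X_i)}{\sum_{i\in I}g(X_i)},$$
with an arbitrary output if the denominator vanishes.

Given $W=w$, the elements $v_i=f(X_i)-wg(X_i)$ are i.i.d. uniform and independent of the $g(X_i)$. If they are linearly dependent over $\mathbb F_2$, choose a nonempty $I$ with $\sum_{i\in I}v_i=0$, using only the $v_i$. The output is then $w$ unless the denominator vanishes, which has probability $1/M$. For every $w$, the error probability is therefore at most
$$\prod_{i=0}^{m-1}(1-2^{i-m+a})+\frac1M,$$
which has the stated limit.

For $a=1$, the product is zero. Using this code for $\min\{M_m,2^{m-1}\}$ values of $W$ proves the "if" statement. ∎

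*Proof of Corollary 4.6.* The first assertion follows from Theorems 4.2 and 4.3, since the infimum defining $\lambda^*$ is attained when finite.

For the second, let each instance carry independent uniform vectors in $\mathbb F_{q_i}^m$, one for each $i\le t$. Declare $T$ good if it has a partition $T_1,\dots,T_t$ with the following property. With $m_i=m-\sum_{j<i}|T_j|$, the first $m_i-1$ coordinates of the $i$-th vectors are minimally dependent on $T_i$.

Given $T_1,\dots,T_{i-1}$, exactly $m_i$ instances remain, and their $i$-th vectors are still independent and uniform. By Appendix B.2 with $a=1$, a choice of $T_i$ exists, and the expected number of choices is at most $q_i/(q_i-1)$. With probability tending to one, a chosen $T_i$ leaves $(1/q_i+o(1))m_i$ instances. Hence $\lambda_m\le\prod_iq_i/(q_i-1)$, and with probability tending to one there is a good set of size $(\rho+o(1))m$.

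For the last assertion, take instances uniform on $\{1,\dots,m^3\}$. Declare good the members of a smallest family of $n$-sets such that every $m$-set contains a member. Its density is at most $\tau(m,n)$, because by averaging the minimum density is non-decreasing in the size of the ground set. Thus $\lambda_m\le\binom mn\tau(m,n)$.

Selection can fail only if two instances coincide, which has probability at most $1/m$. Therefore $\liminf\binom mn\tau(m,n)\ge\lambda^*(\rho)$. Multiplying by $n/m\to\rho$ completes the proof. ∎
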